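\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\free}{\mathrm{free}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ord}{ord}

\title{Harer--Zagier Recursions for Periodic Random Matrix Ensembles Can Be Exponentially Long}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Van Peski identifies the limiting spectral distribution of a periodic random matrix ensemble with the eigenvalue distribution of a finite Gaussian ensemble, and asks whether the Harer--Zagier closed form for the GUE has analogues in this setting. We determine how far such an extension can go, as measured by the least order of a linear recursion with polynomial coefficients for the even moments. For each prime $p\geq5$, the largest order among ensembles whose entries have period $p$ along the diagonals lies between $D_p-p$ and $D_p$, where $D_p$ is an explicit integer asymptotic to $\frac{3}{32\sqrt{2\pi}}\,9^pp^{-3/2}$. Here the pattern of entries may vary from diagonal to diagonal with an arbitrarily long period $k$. In terms of $k$, the order is always less than $9^k$, and for each multiple $k\geq 18$ of $6$ we construct an explicit ensemble for which it exceeds $2^{k/36-1}$. The proofs relate recursions to the critical values of a quartic form.
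\end{abstract}

\maketitle

\section{Introduction}

The limiting spectral distribution of a patterned random matrix ensemble is usually found by the method of moments, which expresses each moment as a sum over pairings. It is rare that these sums can be evaluated. The model example of a successful evaluation is the $k\times k$ Gaussian Unitary Ensemble (GUE). Harer and Zagier \cite{HZ} proved that the moments $m_j$ of its eigenvalue distribution, normalized so that $m_2=1$, satisfy
\begin{equation}\label{eq:HZ}
(n+2)\,m_{2n+2}=(4n+2)\,m_{2n}+\frac{n(4n^2-1)}{k^2}\,m_{2n-2}.
\end{equation}
Recursions whose length does not depend on the matrix size have since been found for complex Wishart matrices \cite{HT}, the GOE \cite{Le}, other classical ensembles \cite{RF}, and the real eigenvalues of the elliptic Ginibre ensemble \cite{By}. Chaudhuri and Do \cite{CD} prove existence and nonexistence results for analogous recursions in enumerative geometry.

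Kolo\u{g}lu, Kopp and Miller \cite{KKM} brought the Harer--Zagier formula to bear on patterned matrices. They showed that real symmetric $k$-block circulant matrices have the eigenvalue distribution of the $k\times k$ GUE as their limit, so that the limiting density is a polynomial times a Gaussian. Van Peski \cite{VP} then showed that any ensemble with periodic wrapped diagonals has a $k\times k$ Gaussian \emph{companion ensemble} which plays the role of the GUE. This identifies the limit without evaluating it, and the last remark of \cite{VP} asks whether Harer--Zagier arguments give closed forms for other periodic families. We will use the following measure of what such an argument can achieve.

\begin{defi}\label{def:order}
Let $\mu$ be a symmetric probability measure with moments $m_j$. Its \textbf{order} $\ord(\mu)$ is the least $R$ for which there are $c_0,\ldots,c_R\in\C[n]$, not all zero, with
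\[
c_0(n)m_{2n}+c_1(n)m_{2n+2}+\cdots+c_R(n)m_{2n+2R}=0\qquad\text{for all }n\geq0.
\]
\end{defi}

\begin{remark}\label{rmk:closed}
The degrees of the $c_j$ are unrestricted. In particular, it is equivalent to require the recursion only for large $n$. The order also bounds the size of closed forms from below. Suppose that $m_{2n}$ is a sum of $R$ hypergeometric terms, as happens when the density of $\mu$ is a sum of $R$ products of a polynomial and a centered Gaussian. Then any $R+1$ shifts of the sequence are dependent over $\C(n)$, so $\ord(\mu)\leq R$. Thus the $k\times k$ GUE has order $1$ for every $k$.
\end{remark}

In this paper we show that periodic ensembles always have finite order, but that the order can be exponentially large. Theorem \ref{thm:main} determines, up to an additive error of $p$, the largest order among ensembles whose entries have prime period $p\geq5$ along each diagonal. For $p=7$ it lies between $10945$ and $10952$. Hence some ensemble of period $7$ has a limiting density which is not a sum of fewer than $10945$ terms of the kind found in \cite{KKM}. In these examples the pattern may take very long to repeat from one diagonal to the next. Theorem \ref{thm:explicit} gives explicit examples whose order is exponential even in the size $k$ of the companion ensemble, for $k$ divisible by $6$. We know of no earlier lower bound for these ensembles which grows with the period.

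Several ideas are taken from elsewhere. The existence of some recursion is to be expected from the theory of holonomic functions \cite{Ze}. Bounding its order by an Euler characteristic is a standard method for Euler and Feynman integrals \cite{LS,BBKP,AFST}. The principle that integrals of the powers of a function detect its critical values is also classical; see for instance \cite{DK}. What must be done here is to reduce the moments to such integrals in $2p-2$ variables, and to show that the very restricted covariances of periodic ensembles produce many critical values, none of which is lost to cancellation.

\section{Preliminaries and main theorems}

We first recall the setting of \cite{VP}, in a notation which records the pattern on each diagonal separately.

\begin{defi}
A \textbf{$k$-link function} is a function $f$ on $(\Z/k\Z)^2$. For $k\mid N$, the associated ensemble consists of real symmetric $N\times N$ matrices in which $a_{i,j}=a_{i',j'}$ whenever $j-i\equiv j'-i'\pmod N$ and $f(i,j)=f(i',j')$. Apart from these identifications the entries are iid, from a fixed distribution with mean $0$, variance $1$ and all moments finite.

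For $r\in\Z/k\Z$, let $\sim_r$ be the smallest equivalence relation on $\Z/k\Z$ such that $i\sim_rj$ whenever $f(i,i+r)=f(j,j+r)$ or $f(i+r,i)=f(j+r,j)$.
\end{defi}

These relations satisfy
\begin{equation}\label{eq:compatible}
i\sim_rj\iff i+r\sim_{-r}j+r.
\end{equation}
Conversely, any equivalence relations satisfying \eqref{eq:compatible} come from a link function: let $f(i,i+r)$ be the least element of the $\sim_r$-class of $i$.

\begin{defi}
The \textbf{companion ensemble} of $f$ is the centered Gaussian Hermitian $k\times k$ matrix $C$ with
\[
\E\big[C_{i,i+r}\overline{C_{j,j+r'}}\big]=\mathbf 1\{r=r'\text{ and }i\sim_rj\}.
\]
Thus its entries are standard Gaussians, which are real exactly when the identifications force them to be. The \textbf{eigenvalue distribution} $\mu_G$ of a random Hermitian $p\times p$ matrix $G$ is the law of a uniformly chosen eigenvalue of $G/\sqrt p$. We write $\mu_f=\mu_C$.
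\end{defi}

The main theorem of \cite{VP} states that the empirical distribution of the eigenvalues of the $N\times N$ ensemble, divided by $\sqrt N$, converges weakly to $\mu_f$ almost surely. The integer $k$ plays two roles here, as a period of the entries along a diagonal and as a period of the pattern across diagonals. It is useful to separate them.

\begin{defi}
A $k$-link function \textbf{has period $p$} if $p\mid k$ and $i\sim_ri+p$ for all $i$ and $r$.
\end{defi}

\begin{exa}
Every $k$-link function has period $k$. If $k=4$, the relation $\sim_0$ has a single class, and $\sim_1,\sim_2,\sim_3$ are congruence modulo $2$, then $f$ has period $2$. Every fourth wrapped diagonal is constant, and the others alternate between two independent variables.
\end{exa}

Our results involve the numbers
\begin{equation}
\Delta_p=\sum_{j=0}^{p-1}\sum_{i=0}^{j}4^i\binom ji^2,\qquad D_p=\frac{\Delta_p}{2p}+\frac{3^p+2p-3}{4}.
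\end{equation}
The sequence $\Delta_p$ begins $1,6,39,284,2205,17730,145635$, so $D_5=283$ and $D_7=10952$. The values $6,39,284,2205$ also occur as the generic Euclidean distance degrees of varieties of rank one matrices \cite{OSS}. The identity $\sum_i2^i\binom ji=3^j$ and Cauchy--Schwarz give
\begin{equation}\label{eq:crude}
9^{p-1}/p\leq\Delta_p<9^p.
\end{equation}
More precisely, $\sum_p\Delta_pz^{p-1}=(1-z)^{-3/2}(1-9z)^{-1/2}$, so $\Delta_p\sim3\cdot9^p/(16\sqrt{2\pi p})$.

\begin{theorem}\label{thm:general}
Every centered Gaussian Hermitian $p\times p$ matrix $G$, with arbitrary covariance, satisfies $\ord(\mu_G)\leq\Delta_p$, and equality holds for some such $G$. Every link function $f$ of period $p$ satisfies $\ord(\mu_f)\leq\Delta_p$. In particular, $\ord(\mu_f)<9^k$ for every $k$-link function.
\end{theorem}

\begin{theorem}\label{thm:explicit}
For every multiple $k\geq18$ of $6$, there is an explicit $k$-link function $f$ with $\ord(\mu_f)>2^{k/36-1}$.
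\end{theorem}

\begin{theorem}\label{thm:main}
Let $p\geq5$ be prime. Let $R(p)$ be the maximum of $\ord(\mu_f)$ over all $k$-link functions of period $p$ and all multiples $k$ of $p$. Then
\[
D_p-p\leq R(p)\leq D_p.
\]
In particular, $R(p)\sim\dfrac{3}{32\sqrt{2\pi}}\cdot\dfrac{9^p}{p^{3/2}}$ as $p\to\infty$ through the primes.
\end{theorem}

All three proofs concern the variance $Q$ of $\langle v,Gv\rangle$, viewed as a function of the unit vector $v$. The number of complex critical points of $Q$ bounds the order from above. In the other direction, the leading coefficients of a recursion form a polynomial which, under mild conditions, vanishes at the real critical values. For Theorem \ref{thm:explicit} we produce many real critical values by hand. For Theorem \ref{thm:main} we produce only two, and arrange that their Galois conjugates account for nearly all the complex ones. The factor $2p$ between $\Delta_p$ and $D_p$ is the order of a dihedral symmetry group shared by all ensembles of period $p$.

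\section{Proof of the upper bounds in Theorem \ref{thm:general}}

When $p=1$ all the measures concerned are Gaussian and the theorem is clear, so let $p\geq2$. We begin by shrinking the companion ensemble. Let $\Theta$ be the complex vector space of arrays $\kappa_r(a,b)$, indexed by $r,a,b\in\Z/p\Z$ with $a\neq b$, such that
\[
\kappa_r(a,b)=\kappa_r(b,a)=\kappa_{-r}(a+r,b+r).
\]
By convention $\kappa_r(a,a)=1$. A $k$-link function of period $p$ determines an element of $\Theta$, in which $\kappa_r(a,b)$ is the proportion of lifts $r'\in\Z/k\Z$ of $r$ for which $a\sim_{r'}b$.

\begin{lemma}\label{lem:reduce}
If $f$ has period $p$ and array $\kappa$, then $\mu_f=\mu_G$ for a centered Gaussian Hermitian $p\times p$ matrix $G$ with
\begin{equation}\label{eq:cov}
\E\big[G_{a,a+r}\overline{G_{b,b+r'}}\big]=\mathbf 1\{r=r'\}\,\kappa_r(a,b).
\end{equation}
\end{lemma}

\begin{proof}
Let $m=k/p$ and $G_{a,b}=m^{-3/2}\sum_{i\equiv a,\,j\equiv b}C_{i,j}$. Since $C_{i+p,j+p}=C_{i,j}$, this matrix satisfies \eqref{eq:cov}. Expand $\E\tr C^{2n}$ by Wick's formula as a sum over pairings and closed walks on $\Z/k\Z$. Paired steps must be opposite. So for a given pairing, a walk is specified by an arbitrary starting point and arbitrary steps $r_1,\ldots,r_n$, one for each pair. A pair of steps $i\to i+r$ and $j+r\to j$ has weight $\mathbf 1\{i\sim_rj\}$.

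Fixing the starting point and the $r_l$ modulo $p$ fixes the whole walk modulo $p$. The sum over their lifts therefore factorizes, and equals $m^{n+1}$ times the corresponding term for $G$. Hence $k^{-n-1}\E\tr C^{2n}=p^{-n-1}\E\tr G^{2n}$. Both measures are symmetric and subgaussian, so they coincide.
\end{proof}

Now let $G$ be any centered Gaussian Hermitian $p\times p$ matrix, and put
\[
b_n=\frac{\E\tr G^{2n}}{(2n-1)!!}.
\]
The moments of $\mu_G$ are $m_{2n}=p^{-n-1}(2n-1)!!\,b_n$, so $\ord(\mu_G)$ is also the least order of a nonzero recursion
\begin{equation}\label{eq:rec}
\sum_{j=0}^Rc_j(n)b_{n+j}=0,\qquad c_j\in\C[n].
\end{equation}

Let $X$ be the variety of complex $p\times p$ matrices $\Pi$ with $\Pi^2=\Pi$ and $\tr\Pi=1$. It is smooth and affine of dimension $2p-2$. Writing
\[
\Pi=vw^T/\ell,\qquad\ell=\sum_av_aw_a,
\]
identifies $X$ with the complement of $\{\ell=0\}$ in $\PP^{p-1}\times\PP^{p-1}$. The Hermitian points $\Pi=vv^*$, $|v|=1$, form a compact manifold $\cP$ with a unitarily invariant probability measure $d\Pi$. The tangent spaces of $X$ along $\cP$ are the complexifications of those of $\cP$. So a point of $\cP$ is critical, or nondegenerate critical, for a holomorphic function on $X$ exactly when it is so for the restriction to $\cP$. Define
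\[
Q(\Pi)=\E\big[(\tr G\Pi)^2\big],\qquad\eta(\Pi)=\E\big[G\tr G\Pi\big],
\]
and let $\Phi_H(z)=\det(z-H)$. The next formula plays the role that the contour integral of \cite{BH} plays for the GUE with a source.

\begin{lemma}\label{lem:integral}
There are polynomials $P_0,\ldots,P_{p-1}$ with rational coefficients in the entries of $\Pi$ and the covariances $\E[G_{a,b}G_{c,d}]$, such that
\begin{equation}\label{eq:egf}
\mathcal B(u):=\sum_{n\geq0}b_n\frac{u^n}{n!}=\int_\cP e^{uQ}\sum_{l=0}^{p-1}P_l\,u^l\,d\Pi,\qquad P_{p-1}=\frac{\Phi'_\eta(Q)}{(p-1)!}.
\end{equation}
Equivalently, with $(n)_l=n(n-1)\cdots(n-l+1)$,
\begin{equation}\label{eq:bn}
b_n=\int_\cP\sum_l(n)_l\,P_l\,Q^{n-l}\,d\Pi.
\end{equation}
\end{lemma}

\begin{proof}
Let $H$ be Hermitian with distinct eigenvalues $\lambda_i$, and let $g(z)=e^{tz}\Phi'_H(z)$. Then $\tr e^{tH}=\sum_ig(\lambda_i)/\Phi_H'(\lambda_i)$ is the divided difference of $g$ at the $\lambda_i$. By the Hermite--Genocchi formula, this is the average of $g^{(p-1)}(\sum_it_i\lambda_i)/(p-1)!$ over the standard simplex. In an eigenbasis of $H$, the diagonal of a random $\Pi\in\cP$ is uniform on that simplex. Therefore
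\begin{equation}\label{eq:HG}
\tr e^{tH}=\frac1{(p-1)!}\int_\cP e^{t\tr H\Pi}\sum_{j=0}^{p-1}\binom{p-1}{j}t^j\,\Phi_H^{(p-j)}(\tr H\Pi)\,d\Pi,
\end{equation}
and this extends to all Hermitian $H$ by continuity.

The polynomial $F_j(H)=\Phi_H^{(p-j)}(\tr H\Pi)$ is homogeneous of degree $j$ in $H$. Completing the square gives
\[
\E\big[e^{t\tr G\Pi}F_j(G)\big]=e^{t^2Q/2}\,\E F_j(G+t\eta).
\]
By Wick's formula, $t^j\,\E F_j(G+t\eta)$ is a polynomial in $t^2$ of degree at most $j$, in which $t^{2j}$ has coefficient $F_j(\eta)$. Since $\tr\eta\Pi=Q$, we have $F_{p-1}(\eta)=\Phi'_\eta(Q)$. Now take expectations in \eqref{eq:HG}, and note that $\E\tr e^{tG}=\mathcal B(t^2/2)$. The substitution $t^2=2u$ multiplies the top coefficient by $2^{p-1}$. We absorb this constant by giving $d\Pi$ total mass $2^{p-1}$ in \eqref{eq:egf}, in \eqref{eq:bn}, and from now on.
\end{proof}

The product $\ell^2Q$ is a form of bidegree $(2,2)$ in $(v,w)$. Call $Q$ \textbf{transverse} if this form defines a smooth hypersurface in $\PP^{p-1}\times\PP^{p-1}$ which meets $\{\ell=0\}$ transversally. In particular, $0$ is then not a critical value of $Q$. Write $U=X\setminus\{Q=0\}$ and $X^\sym=\{\Pi\in X:\Pi=\Pi^T\}$, and let $\chi$ denote the Euler characteristic.

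\begin{lemma}\label{lem:count}
If $Q$ is transverse, then it has $\chi(U)=\Delta_p$ critical points on $X$, counted with multiplicity. If also $Q(\Pi^T)=Q(\Pi)$, then its restriction to $X^\sym$ has
\[
(-1)^{p-1}\chi(U\cap X^\sym)=(3^p-1)/2
\]
critical points, counted with multiplicity.
\end{lemma}

\begin{proof}
We use the standard count by logarithmic forms, as in \cite{CHKS}. Let $D$ be the union of the two hypersurfaces. The form $dQ/Q$ is a section of $\Omega^1(\log D)$ with residues $1$ and $-2$, so it has no zeros on $D$. Its zero set is thus compact and contained in the affine variety $U$, hence finite. The number of zeros is the top Chern number of $\Omega^1(\log D)$, which equals $(-1)^{\dim U}\chi(U)$. This number is
\[
[h_1^{p-1}h_2^{p-1}]\frac{(1-h_1)^p(1-h_2)^p}{(1-h_1-h_2)(1-2h_1-2h_2)}
=[x^{p-1}y^{p-1}]\frac{1}{(1-xy)\big((1-x)(1-y)-4xy\big)},
\]
by the substitution $h_1=x/(1+x)$, $h_2=y/(1+y)$ in Cauchy's formula. Expanding in powers of $4xy$ gives $\Delta_p$.

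If $Q$ is symmetric in $v$ and $w$, then along $v=w$ the differentials of $\ell^2Q$ and $\ell$ are determined by their restrictions to $v=w$. So these forms cut out a smooth quartic and a smooth quadric in $\PP^{p-1}$, which meet transversally. The same argument gives
\[
[h^{p-1}]\frac{(1-h)^p}{(1-2h)(1-4h)}=[x^{p-1}]\frac1{(1-x)(1-3x)}=\frac{3^p-1}2,
\]
which is the number of eigenvectors of a generic quartic \cite{CS}.
\end{proof}

Let $\omega=(\tr\Pi\,d\Pi\wedge d\Pi)^{p-1}$. This is a regular form of top degree on $X$, whose restriction to $\cP$ is a nonzero multiple of the invariant volume form. We allow a symmetry group in the next statement for later use. Note that $Q$, $P_l$ and $b_n$ are polynomials over $\Q$ in the array $\theta$ of covariances, so they make sense for any complex symmetric array.

\begin{prop}\label{prop:upper}
Let $\mathcal A$ be an affine space of such arrays, defined over $\Q$, in which $Q$ is transverse for some $\theta$. Let $\Gamma$ be a finite group of automorphisms of $X$, defined over $\overline\Q$, which preserves $\omega$, the measure space $\cP$, and $Q$ for every $\theta\in\mathcal A$. Suppose that the fixed sets $U^\gamma$ satisfy
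\[
\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\chi(U^\gamma)=R
\]
whenever $Q$ is transverse. Then for every $\theta\in\mathcal A$ there is a nonzero recursion \eqref{eq:rec} of order at most $R$.
\end{prop}

\begin{proof}
By averaging, we may assume that the $P_l$ are $\Gamma$-invariant. First take $\theta\in\mathcal A$ with algebraically independent coordinates, so that $Q$ is transverse. Take $s\in\C$ transcendental over $K=\overline\Q(\theta)$. Consider the complex of regular differential forms on $U$ with differential $\nabla=d+s\,\frac{dQ}{Q}\wedge$. By Deligne's comparison theorem \cite[II.6]{De}, it computes the cohomology of the local system $\mathcal L$ spanned by the branches of $Q^{-s}$.

We use the following vanishing theorem \cite[\S1]{EV}. If an affine variety $U$ is the complement of a normal crossing divisor in a smooth projective variety, and a rank one local system has nontrivial monodromy about each component of the divisor, then its cohomology vanishes outside degree $\dim U$. This applies to $\mathcal L$, because $s$ and $2s$ are not integers. The $\Gamma$-invariant part of the cohomology is the cohomology of the rank one local system defined by $Q^{-s}$ on $U/\Gamma$. Consequently
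\[
\dim H^{2p-2}(U,\mathcal L)^\Gamma=\chi(U/\Gamma)=R.
\]

The $R+1$ invariant forms $\omega_j=\sum_l(s+j)_lP_lQ^{j-l}\omega$, $0\leq j\leq R$, are therefore dependent in cohomology. The complex and the forms are defined over $K(s)$, so they are dependent over that field. Clearing denominators gives
\[
\sum_jc_j(s,\theta)\,\omega_j=\nabla\xi,
\]
where the $c_j\in\overline\Q[s,\theta]$ are not all zero and $\xi$ is polynomial in $s$ with coefficients defined over $K$. We may substitute an integer $n$ for $s$. After multiplication by $Q^n$ the right side becomes $d(Q^n\xi)$, and $Q^n\xi$ is regular on $X$ when $n$ is large. Stokes' theorem on $\cP$ and \eqref{eq:bn} now give
\[
\sum_jc_j(n,\theta)\,b_{n+j}(\theta)=0\qquad\text{for all large }n.
\]
By algebraic independence, these are polynomial identities on $\mathcal A$.

Given any $\theta_0\in\mathcal A$, restrict the identities to a line $\theta_0+t\theta_1$ on which the $c_j$ are not all zero. Divide by the largest power of $t$ which divides every $c_j$, and set $t=0$. The result is a nonzero recursion at $\theta_0$.
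\end{proof}

Take $\mathcal A$ to be the space of all symmetric arrays and $\Gamma$ to be trivial. Then $\ell^2Q$ ranges over all forms of bidegree $(2,2)$, and a generic $Q$ is transverse by Bertini's theorem. Lemmas \ref{lem:reduce} and \ref{lem:count} and Proposition \ref{prop:upper} give the upper bounds in Theorem \ref{thm:general}. That the first of them is attained is shown in Section \ref{sec:equality}.

\section{Proof of Theorem \ref{thm:explicit}}

Given a nonzero recursion \eqref{eq:rec}, let $e=\max_j\deg c_j$, and define its \textbf{leading polynomial} by
\[
\Lambda(z)=\sum_j\big([n^e]c_j\big)z^j.
\]
It is nonzero and has degree at most $R$. All our lower bounds come from finding roots of $\Lambda$. Recall that a function is Morse--Bott if its critical set is a disjoint union of submanifolds along which the normal Hessian is nondegenerate.

\begin{lemma}\label{lem:root}
Suppose that $Q$ is Morse--Bott on $\cP$ and that $P_{p-1}>0$ at its critical points. Let $\sigma\neq0$ be a critical value on $\cP$ such that the critical manifolds of largest dimension at level $\sigma$ all have the same index. Then $\Lambda(\sigma)=0$ for every nonzero recursion \eqref{eq:rec}.
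\end{lemma}

\begin{proof}
The recursion says that $\sum_jc_j(u\partial_u)\partial_u^j\mathcal B=0$. Differentiating \eqref{eq:egf} under the integral, we obtain
\[
\int_\cP e^{uQ}\Big(Q^e\Lambda(Q)P_{p-1}\,u^{e+p-1}+\text{lower powers of }u\Big)d\Pi=0.
\]
Put $u=i\tau$ and let $\tau\to+\infty$. By stationary phase \cite[\S7.7]{Ho}, the left side has an asymptotic expansion
\[
\sum_{l\geq0}\tau^{e+p-1-l/2}\sum_{\sigma'}C_{\sigma',l}\,e^{i\tau\sigma'},
\]
where $\sigma'$ runs over the finitely many critical values. A nonzero finite sum of exponentials $e^{i\tau\sigma'}$ does not tend to zero, so induction on $l$ shows that every $C_{\sigma',l}$ vanishes.

Let $l$ be the smallest codimension of a critical manifold at level $\sigma$. Only the manifolds of that codimension, and only the top power of $u$, contribute to $C_{\sigma,l}$. These manifolds have the same signature, so $C_{\sigma,l}$ is a nonzero constant times
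\[
\sigma^e\Lambda(\sigma)\int P_{p-1}\,\big|\det\operatorname{Hess}^\perp Q\big|^{-1/2},
\]
where the integral is taken over their union. The integral is positive, so $\Lambda(\sigma)=0$.
\end{proof}

We now construct the link function. Let $k=6p$ with $p\geq3$, and let $L=\lfloor(p-3)/2\rfloor$. Take a path with vertices $z_0,\ldots,z_{L+1}$ and edges $e_j=z_jz_{j+1}$. Attach one pendant edge at each of $z_1,\ldots,z_L$, and two at $z_{L+1}$. If $p$ is even, add an isolated edge. This forest has $p$ edges, which we label by $\Z/p\Z$. Color its vertices properly in black and white. The relations $\sim_r$ will depend only on residues modulo $p$, and so may be described as relations on edges:
\begin{itemize}
\item for $r=0$, two edges are equivalent if they have the same black endpoint;
\item for $r=3p$, two edges are equivalent if they have the same white endpoint;
\item for $r=p,2p,4p,5p$, all edges are equivalent;
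\item for all other $r$, distinct edges are inequivalent.
\end{itemize}
Condition \eqref{eq:compatible} holds, so this defines a $k$-link function $f$ of period $p$.

Let $A$ be the adjacency matrix of the line graph of the forest, and put $M=4\,\mathrm{Id}-A$. The row sums of $A$ are at most $4$, with strict inequality somewhere in each component, so its spectral radius is less than $4$. Hence each principal submatrix $M_S$ is positive definite, and $M_S^{-1}\mathbf 1$ has positive entries by the Neumann series. For a nonempty set $S$ of edges, put
\[
\beta(S)=\mathbf 1^TM_S^{-1}\mathbf 1.
\]

\begin{lemma}\label{lem:faces}
The order of $\mu_f$ is at least the number of distinct values of $\beta$.
\end{lemma}

\begin{proof}
For $a\neq b$ we have $\kappa_0(a,b)=(4+A_{a,b})/6$, and $\kappa_r(a,b)=0$ when $r\neq0$. Let $W=(4\cdot\mathbf 1\mathbf 1^T-M)/6$, which has zero diagonal and entries in $[0,5/6]$. For $\Pi=vv^*$ and $x_a=|v_a|^2$, the matrix of Lemma \ref{lem:reduce} has
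\[
\eta=\Pi+\operatorname{diag}(Wx),\qquad Q=1+x^TWx=\frac53-\frac16x^TMx.
\]
In particular $Q\geq1$.

A point whose vector $v$ has support $S$ is critical exactly when $(Mx)_a$ has a constant value $\lambda$ on $S$. This means that $x=M_S^{-1}\mathbf 1/\beta(S)$ and $\lambda=x^TMx=1/\beta(S)$. So each nonempty $S$ gives one critical torus, of dimension $|S|-1$, at level $\frac53-\frac1{6\beta(S)}$. If $x+\delta$ is a nearby point of the simplex, then
\[
(x+\delta)^TM(x+\delta)=\lambda-2\sum_{a\notin S}\big(\lambda+(Ax)_a\big)|v_a|^2+\delta^TM\delta.
\]
Thus the Hessian of $Q$ is negative definite in the $|S|-1$ directions along the face $S$ of the simplex, and positive definite in the coordinates $v_a$ with $a\notin S$. It follows that $Q$ is Morse--Bott, and that the index of each critical torus equals its dimension.

On this torus $(Wx)_a=Q-1$ for $a\in S$. So the eigenvalues of $\eta$ are $Q$, then $Q-1$ with multiplicity $|S|-1$, and the numbers $(Wx)_a\leq5/6$ for $a\notin S$. Hence $Q$ is the largest eigenvalue and is simple, which gives $P_{p-1}>0$. Lemma \ref{lem:root} now applies to every critical value.
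\end{proof}

\begin{lemma}\label{lem:values}
The function $\beta$ takes at least $2^{L/3}$ values.
\end{lemma}

\begin{proof}
Consider the $2^L$ sets $S$ made up of $e_0,\ldots,e_L$ and some of the pendant edges at $z_1,\ldots,z_L$. Let $S'$ and $S''$ be obtained from $S$ by adding one and both pendant edges at $z_{L+1}$, respectively. It suffices to show that the triple $(\beta(S),\beta(S'),\beta(S''))$ determines $S$.

Let $S_j$ consist of $e_0,\ldots,e_j$ and the pendant edges of $S$ at $z_1,\ldots,z_j$. Let $g_j$ be the diagonal entry of $M_{S_j}^{-1}$ at $e_j$. Then $g_0=1/4$, and Schur complementation gives
\[
g_j=\frac1{4-g_{j-1}}\qquad\text{or}\qquad g_j=\frac12\left(\frac1{3-2g_{j-1}}+\frac15\right),
\]
according as the pendant edge at $z_j$ is absent or present. These two maps are injective on $[\frac14,\frac13]$, and send it onto its disjoint subintervals $[\frac4{15},\frac3{11}]$ and $[\frac3{10},\frac{11}{35}]$. Therefore $g_L$ determines $S$.

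Let $y>0$ be the entry of $M_S^{-1}\mathbf 1$ at $e_L$. The same Schur complements give
\[
\beta(S')-\beta(S)=\frac{(1+y)^2}{4-g_L},\qquad\beta(S'')-\beta(S)=\frac{2(1+y)^2}{3-2g_L}.
\]
The ratio of the second difference to the first is $1+5/(3-2g_L)$, which determines $g_L$.
\end{proof}

Since $L/3\geq(p-4)/6>k/36-1$, Lemmas \ref{lem:faces} and \ref{lem:values} prove Theorem \ref{thm:explicit}.

\section{Proof of Theorem \ref{thm:main}}

Throughout this section $p\geq5$ is prime, indices lie in $\Z/p\Z$, and $\zeta=e^{2\pi i/p}$. A property of $\kappa\in\Theta$ is \emph{generic} if it holds on a nonempty Zariski open set. For the covariance \eqref{eq:cov} we have
\begin{equation}\label{eq:Qkappa}
Q=Q_\kappa=1+\frac{F_\kappa}{\ell^2},\qquad F_\kappa=\sum_r\sum_{a\neq b}\kappa_r(a,b)\,v_{a+r}v_bw_aw_{b+r}.
\end{equation}
Put $x_a=v_aw_a$. The space $V=\{F_\kappa:\kappa\in\Theta\}$ is spanned by the products $x_ax_b$ with $a\neq b$ and the binomials
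\begin{equation}\label{eq:binomial}
y+y^T=v_av_bw_cw_d+w_aw_bv_cv_d,\qquad a+b=c+d,\quad\{a,b\}\neq\{c,d\}.
\end{equation}

Let $\Gamma$ be the dihedral group of order $2p$ generated by the reflection $\Pi\mapsto\Pi^T$ and the rotation $\Pi_{a,b}\mapsto\zeta^{a-b}\Pi_{a,b}$. It preserves every $Q_\kappa$ and the measure space $\cP$. It also preserves $\omega$, since transposition multiplies $\omega$ by $(-1)^{p-1}$. All reflections are conjugate. A nontrivial rotation fixes only the $p$ diagonal matrices in $X$, which we call the \textbf{vertices}. It fixes no nonzero tangent vector there, so the vertices are critical for every $Q_\kappa$.

Let $T\subset X$ be the open set where all $x_a$ are nonzero. Let $T^\sym=T\cap X^\sym$, and let $T^\free$ be the set of points of $T$ with trivial stabilizer. Each orbit in $T$ either lies in $T^\free$ or meets $T^\sym$.

\subsection{The upper bound}

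The forms in $V$ have many common zeros, so Bertini's theorem no longer gives transversality. We replace it by a dimension count based on the Cauchy--Davenport inequality $|A+B|\geq\min(p,|A|+|B|-1)$.

For nonempty $A,B\subset\Z/p\Z$, let $S_{A,B}\subset\C^{2p}$ be the set of $(v,w)$ with supports exactly $A$ and $B$. Let $e(A,B)$ be the dimension of the space of pairs $(\varphi,\psi)\in\C^A\times\C^B$ satisfying
\begin{equation}\label{eq:freiman}
\varphi(a)+\varphi(a')=\psi(b)+\psi(b')\qquad\text{whenever }a+a'=b+b'.
\end{equation}

\begin{lemma}\label{lem:additive}
Exclude the cases in which $A=B$ is a singleton or all of $\Z/p\Z$. Then at each point of $S_{A,B}$, the elements of $V$ which vanish on $S_{A,B}$ have at least $e(A,B)$ linearly independent differentials.
\end{lemma}

\begin{proof}
Let $\nu$ be the number of independent differentials, and let $I=A\cap B$.

Case 1: $I=\emptyset$. Put $N_A=(B+B-A)\setminus A$ and $N_B=(A+A-B)\setminus B$. If $c=b+b'-a\in N_A$, then $v_cv_aw_bw_{b'}+w_cw_av_bv_{b'}$ vanishes on $S_{A,B}$, and its differential is a nonzero multiple of $dv_c$. In the same way we obtain $dw_c$ for $c\in N_B$. So $\nu\geq|N_A|+|N_B|$.

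If $|B|\geq2$, Cauchy--Davenport gives $|N_A|\geq\min(p-|A|,2|B|-2)\geq|B|$. Likewise $|N_B|\geq|A|$ if $|A|\geq2$. Both inequalities also hold when $A$ and $B$ are singletons. As $e(A,B)\leq|A|+|B|$, the only case left, up to symmetry, is that $B=\{b\}$, $|A|\geq2$ and $N_A=\emptyset$. Then $2b-A\subset A$, so \eqref{eq:freiman} contains a nontrivial equation, and $e(A,B)\leq|A|\leq\nu$.

Before treating the other cases, suppose that $I\neq\emptyset$ and let $O=(A\cup B)\setminus I$. For $c\in O$ and $a\in I$, the product $x_cx_a$ supplies $dv_c$ or $dw_c$. If $c\notin A\cup B$ lies in $B+B-A$ or $A+A-B$, a binomial as in Case 1 supplies a nonzero combination of $dv_c$ and $dw_c$. All these forms vanish on $S_{A,B}$, so
\begin{equation}\label{eq:nu}
\nu\geq|O|+\big|\big((B+B-A)\cup(A+A-B)\big)\setminus(A\cup B)\big|.
\end{equation}
Also, \eqref{eq:freiman} forces $\varphi=\psi$ on $I$, so its solutions may be viewed as functions on $A\cup B$.

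Case 2: $|I|=1$. By translation and symmetry, assume that $I=\{0\}$ and $|A|\geq2$. We have $e(A,B)\leq|O|+1$, so it suffices to find either one further equation or one element counted by the last term of \eqref{eq:nu}. If $A=\Z/p\Z$, use $\varphi(1)+\varphi(-1)=2\psi(0)$. Otherwise Cauchy--Davenport provides $a,a'\in A$ with $c=a+a'\notin A$. If $c\in B$, use $\varphi(a)+\varphi(a')=\psi(c)+\psi(0)$. If $c\notin B$, then $c$ is counted in \eqref{eq:nu}.

Case 3: $2\leq|I|<p$. Put $I^+=I+I-I$. The values of a solution on $O\cap I^+$ are determined by its values on $I$. Together with \eqref{eq:nu}, this gives
\[
e(A,B)\leq e(I,I)+|O\setminus I^+|,\qquad\nu\geq|I^+\setminus I|+|O\setminus I^+|.
\]
So we must show that $e(I,I)\leq|I^+\setminus I|$. If $I^+\neq\Z/p\Z$, then $|I^+\setminus I|\geq2|I|-2\geq|I|$, which suffices.

Suppose that $I^+=\Z/p\Z$. For fixed $r\neq0$ and any solution $\varphi$ on $I$, the difference $\varphi(a+r)-\varphi(a)$ is constant wherever it is defined. Hence $e(I,I)$ is at most one more than the number of maximal progressions of difference $r$ in $I$. If $I$ omits at least two points, let $r$ be the difference of two of them. Then there are at most $p-|I|-1$ such progressions, and $e(I,I)\leq p-|I|$. If $I$ omits just one point, assume that $I=\{1,\ldots,p-1\}$. Then $\varphi$ is an affine function of these integers. The equation $\varphi(1)+\varphi(2)=\varphi(4)+\varphi(p-1)$ makes it constant, so $e(I,I)=1$.
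\end{proof}

\begin{lemma}\label{lem:boundary}
For generic $\kappa$, the function $Q_\kappa$ is transverse, and each of its critical points on $X$ is a vertex or lies in $T$.
\end{lemma}

\begin{proof}
Let $S$ be one of the sets $S_{A,B}$ covered by Lemma \ref{lem:additive}, or else $S_{A,B}\cap\{\ell=0\}$ with $A=B=\Z/p\Z$. Put $e=e(A,B)$ and $V'=V+\C\ell$. At each point of $S$, the elements of $V'$ vanishing on $S$ have at least $e$ independent differentials. Indeed, in the additional case $e=1$, and we may use $\ell$ itself.

The equations
\[
x_a^2-\ell x_a+\sum_{b\neq a}x_ax_b=0,\qquad y^2-(y+y^T)y+x_ax_bx_cx_d=0
\]
show that the values of $V'$ at a point determine, up to finitely many choices, all monomials $v_av_bw_cw_d$ with $a+b=c+d$. A nonempty common level set of these monomials in the torus $S_{A,B}$ is a coset of a subgroup of dimension $e$. So the common level sets of $V'$ in $S$ have dimension at most $e$.

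We claim that
\[
J=\{(\kappa,z)\in\Theta\times S:dF_\kappa(z)\in\C\,d\ell(z)\}
\]
does not dominate $\Theta$. Suppose that an irreducible component $J'$ does. It is stable under scaling $v$ and $w$ separately, so $\dim J'\geq\dim\Theta+2$. Let $Z$ be the closure of its image in $S$, let $z$ be a general point of $Z$, and let $\rho$ be the dimension of $\{dg(z):g\in V'\}$. The fiber of $J$ over $z$ has codimension $\rho-1$ in $\Theta$. Hence $\dim\Theta+2\leq\dim Z+\dim\Theta-\rho+1$, that is,
\[
\rho\leq\dim Z-1.
\]
On the other hand, by the bound on level sets, the restrictions of the $dg(z)$ to $T_zZ$ span a space of dimension at least $\dim Z-e$. At least $e$ independent differentials restrict to zero. So $\rho\geq\dim Z$, a contradiction.

Thus for generic $\kappa$, the differentials $dF_\kappa$ and $d\ell$ are independent on all the sets $S$. This proves the assertion about critical points, and gives smoothness and transversality along $\ell=0$. It remains to see that $0$ is generically not a critical value of $Q_\kappa$ on $X$. The set of $\kappa$ for which it is one is constructible. It meets each line through the origin in a finite set, because $F_\kappa/\ell^2$ has finitely many critical values. So it is not Zariski dense.
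\end{proof}

We can now apply Proposition \ref{prop:upper} to the covariances \eqref{eq:cov}. By Lemma \ref{lem:count},
\begin{equation}\label{eq:burnside}
\frac1{|\Gamma|}\sum_\gamma\chi(U^\gamma)=\frac1{2p}\left(\Delta_p+(p-1)p+p\cdot\frac{3^p-1}2\right)=D_p.
\end{equation}
Together with Lemma \ref{lem:reduce}, this proves that $R(p)\leq D_p$.

\subsection{Distinct critical values}

We next show that on $T$ the group $\Gamma$ is the only source of coincidences. We normalize $\ell=1$, so that elements of $V$ are functions on $X$. We will use the following observation. If $\lambda_a\in\C^*$ and $\lambda_a\lambda_{s-a}$ is independent of $a$ for two values $s=s_1,s_2$, then $\lambda_{a+s_1-s_2}/\lambda_a$ is constant, and so
\begin{equation}\label{eq:character}
\lambda_a=\lambda_0\zeta^{ja}\quad\text{for some }j.
\end{equation}
Similarly, if $\varphi_a\in\C$ and $\varphi_a+\varphi_{s-a}$ is independent of $a$ for two values of $s$, then $\varphi$ is constant.

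\begin{lemma}\label{lem:separate}
\begin{enumerate}
\item If every element of $V$ takes the same value at $\Pi\in T$ and $\tilde\Pi\in X$, then $\tilde\Pi\in\Gamma\Pi$.
\item The differentials of elements of $V$ span the cotangent space of $X$ at each point of $T^\free$. Their restrictions span the cotangent space of $X^\sym$ at each point of $T^\sym$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The nonzero products $x_ax_b$ determine $x$ up to sign, and $\sum x_a=1$. So $\tilde x=x$. For each $s$, define linear forms in indeterminates $t_{\{a,b\}}$ by
\[
\alpha_s=\sum v_av_b\,t_{\{a,b\}},\qquad\beta_s=\sum w_aw_b\,t_{\{a,b\}},
\]
where the sums are over unordered pairs with $a+b=s$, allowing $a=b$. The coefficients of $\alpha_s\beta_s$ are products $x_ax_b$ and binomials \eqref{eq:binomial}, so $\tilde\alpha_s\tilde\beta_s=\alpha_s\beta_s$. By unique factorization, $\tilde\alpha_s$ is proportional to $\alpha_s$ or to $\beta_s$. After transposing $\Pi$ if necessary, the first alternative holds for at least two values of $s$. Then $\tilde v_a/v_a$ has the form \eqref{eq:character}. Since $\tilde x=x$, it follows that $\tilde\Pi$ is a rotation of $\Pi$.

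(2) Suppose that a tangent vector at a point of $T$ annihilates $V$. From $\delta(x_ax_b)=0$ for all $a\neq b$ we get $\delta x=0$. Hence $\delta v_a=\varphi_av_a$ and $\delta w_a=-\varphi_aw_a$ for some $\varphi$, and the vector is zero on $X$ exactly when $\varphi$ is constant. At a symmetric point, such a vector is antisymmetric, which proves the second assertion.

At a point of $T^\free$, the ratios $q_a=v_a/w_a$ are not of the form \eqref{eq:character}, since otherwise a reflection would fix the point. Suppose that $\varphi$ is not constant. Then for all but at most two values of $s$, neither $\varphi_a+\varphi_{s-a}$ nor $q_aq_{s-a}$ is constant in $a$. Fix such an $s$. Two nonconstant functions on a set always both separate some pair of points, say $a$ and $c$. With $b=s-a$ and $d=s-c$, we get
\[
\delta(y+y^T)=(\varphi_a+\varphi_b-\varphi_c-\varphi_d)(q_aq_b-q_cq_d)\,w_aw_bw_cw_d\neq0,
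\]
a contradiction.
\end{proof}

Let $J_1\subset\Theta\times T^\free$ and $J_2\subset\Theta\times T^\sym$ be the sets of pairs $(\kappa,\Pi)$ for which $\Pi$ is a critical point of $Q_\kappa$. By symmetry, a point of $X^\sym$ is critical on $X$ as soon as it is critical on $X^\sym$. So Lemma \ref{lem:separate}(2) shows that $J_1$ and $J_2$ are vector bundles over $T^\free$ and $T^\sym$. They are smooth irreducible varieties of dimension $\dim\Theta$, defined over $\Q$.

We will need one point on each. Let $\kappa^\varepsilon$ be the array whose entries all equal $\varepsilon>0$. On $\cP$ we have
\[
Q_{\kappa^\varepsilon}=1-\varepsilon+\varepsilon\sum_r\Big|\sum_av_{a+r}\overline{v_a}\Big|^2=1-\varepsilon+\varepsilon p\sum_j|\hat v_j|^4,
\]
where $\hat v$ is the unitary Fourier transform. The first expression shows that the minimum value $1$ is attained at $v_a=\zeta^{a^2}/\sqrt p$. This gives a point $\Pi_1\in T^\free$, since $\zeta^{2a^2}$ is not of the form \eqref{eq:character}. The second expression shows that $v_a=1/\sqrt p$ gives a nondegenerate maximum $\Pi_2\in T^\sym$. Thus $(\kappa^\varepsilon,\Pi_i)\in J_i$ for $i=1,2$.

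\begin{lemma}\label{lem:generic}
For generic $\kappa$, all critical points of $Q_\kappa$ on $X$ are nondegenerate. Those in $T$ form $D_p-p$ orbits, and none of these orbits shares its critical value with another critical point. Both $J_1$ and $J_2$ dominate $\Theta$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:boundary}, there are three kinds of critical points to consider. The vertices are nondegenerate for $F=\sum_{a<b}x_ax_b$, hence for generic $\kappa$. The degenerate critical points in $T^\free$ correspond to the critical points of the projection $J_1\to\Theta$, so by Sard's theorem they do not occur generically. The degenerate points of $J_2$ form a closed subset which omits $(\kappa^\varepsilon,\Pi_2)$, so this subset has dimension less than $\dim\Theta$. This proves nondegeneracy.

At a symmetric point the Hessian splits according to the eigenspaces of transposition, so its restriction to $X^\sym$ is nondegenerate too. The multiplicities in Lemma \ref{lem:count} are therefore all $1$. By Burnside's lemma, the number of critical orbits is the number $D_p$ in \eqref{eq:burnside}, and $p$ of these orbits are vertices. There are critical points in $T^\sym$ because $(3^p-1)/2>p$. There are critical points in $T^\free$ because \eqref{eq:crude} gives $\Delta_p>p\,3^p/2$ for $p\geq5$.

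Over a small ball of generic parameters, the critical points are holomorphic functions $\Pi(\kappa)$. The derivative of the critical value $Q_\kappa(\Pi(\kappa))$ in a direction $\kappa'$ is $F_{\kappa'}(\Pi(\kappa))$. So if two critical values agree identically on the ball, then every element of $V$ agrees at the two critical points. If one of the points lies in $T$, they belong to the same orbit by Lemma \ref{lem:separate}(1). The parameters at which an orbit in $T$ shares its value with another orbit thus form a constructible set with empty interior.
\end{proof}

\subsection{Choice of the link function}

\begin{lemma}\label{lem:realize}
Every $\kappa\in\Theta$ with rational entries in $[0,p^{-2}]$ is the array of a link function of period $p$.
\end{lemma}

\begin{proof}
Choose $m\geq4$ so that all $m\kappa_r(a,b)$ are even integers, and let $k=mp$. For each $r$, the sum of these integers over unordered pairs $\{a,b\}$ is at most $m/2\leq m-2$. We can therefore choose disjoint sets $Y(r,\{a,b\})$, each consisting of $m\kappa_r(a,b)$ lifts of $r$ to $\Z/k\Z$, such that
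\[
Y(-r,\{a+r,b+r\})=-Y(r,\{a,b\}).
\]
For $r=0$, build them from pairs $\{r',-r'\}$ with $r'\neq-r'$. For $r'\in Y(r,\{a,b\})$, let $\sim_{r'}$ be congruence modulo $p$ with the classes of $a$ and $b$ merged. For all other $r'$, let it be congruence modulo $p$. Then \eqref{eq:compatible} holds, and the array is $\kappa$.
\end{proof}

The Zariski closure of the image of $J_i$ under $(\kappa,\Pi)\mapsto(\kappa,Q_\kappa(\Pi))$ is an irreducible hypersurface in $\Theta\times\C$ which dominates $\Theta$. Let $\Psi_i(\kappa,z)$ be its irreducible equation, with rational coefficients. For generic $\kappa$, the roots of $\Psi_1(\kappa,\cdot)$ and $\Psi_2(\kappa,\cdot)$ are exactly the critical values attained on $T^\free$ and $T^\sym$, respectively. Let $\Omega\subset\Theta$ be a nonempty Zariski open set on which this holds, along with Lemmas \ref{lem:boundary} and \ref{lem:generic}.

At $\kappa=0$ the matrix $G$ is the GUE, so $\eta=\Pi$, $Q=1$ and $\Phi'_\eta(Q)=1$. Hence for small $\varepsilon$ there is a real neighborhood of $\kappa^\varepsilon$ in which all entries lie in $(0,p^{-2})$ and $P_{p-1}>0$ on $\cP$. After shrinking this neighborhood, $Q_\kappa$ has a unique critical point on $\cP$ near $\Pi_2$. By uniqueness it is symmetric, so it lies in $T^\sym$.

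The pairs in $J_1$ with $\kappa$ real and $\Pi\in\cP$ are the fixed points of the antiholomorphic involution $(\kappa,\Pi)\mapsto(\overline\kappa,\Pi^*)$. Since $J_1$ is smooth and irreducible, every neighborhood of $(\kappa^\varepsilon,\Pi_1)$ in this fixed set is Zariski dense in $J_1$. It therefore contains a pair with $\kappa\in\Omega$. The critical point in this pair is nondegenerate, so it persists on $\cP$ under small real perturbations of $\kappa$.

We conclude that there is a nonempty open set of real $\kappa\in\Omega$ with the following properties: the entries of $\kappa$ lie in $(0,p^{-2})$; we have $P_{p-1}>0$ on $\cP$; and $Q_\kappa$ has critical points in both $\cP\cap T^\free$ and $\cP\cap T^\sym$.

Hilbert's irreducibility theorem \cite[Chapter 9]{La} states that the rational parameters at which finitely many irreducible polynomials in $\Q(\kappa)[z]$ all remain irreducible over $\Q$ are dense in the real topology. Choose such a parameter $\kappa$ for $\Psi_1$ and $\Psi_2$ in our open set, and let $f$ be the link function given by Lemma \ref{lem:realize}.

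The numbers $b_n$ are rational, and \eqref{eq:rec} is a system of linear equations in the coefficients of the $c_j$. So there is a recursion of order $\ord(\mu_f)$ with rational coefficients. Let $\Lambda\in\Q[z]$ be its leading polynomial. The function $Q_\kappa$ is Morse on $\cP$. The values at the two critical points found above are nonzero, by transversality. The critical points at each of these levels form a single $\Gamma$-orbit, and so have a common index. By Lemma \ref{lem:root}, $\Lambda$ shares a root with $\Psi_1(\kappa,\cdot)$ and a root with $\Psi_2(\kappa,\cdot)$.

Both polynomials are irreducible over $\Q$, so $\Lambda$ vanishes at all of their roots. By Lemma \ref{lem:generic} there are $D_p-p$ of these. Therefore
\[
\ord(\mu_f)\geq\deg\Lambda\geq D_p-p,
\]
and Theorem \ref{thm:main} is proved.

\subsection{Equality in Theorem \ref{thm:general}}\label{sec:equality}

A simpler version of the last argument applies for any $p\geq2$ when the covariance is unrestricted. Use as parameters the covariances of the $p^2$ real coordinates of $G$. Then $Q$ ranges over all quadratic forms in $\Pi$. These include the linear forms, since $\tr\Pi=1$, so they separate points and tangent vectors of $X$. The pairs consisting of a parameter and a critical point thus form a vector bundle over $X$, which is defined over $\Q$ in these coordinates.

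As in Lemma \ref{lem:generic}, a generic $Q$ has $\Delta_p$ nondegenerate critical points with distinct nonzero values, and these values are the roots of a single irreducible polynomial. By Hilbert's theorem, choose a generic rational parameter at which this polynomial stays irreducible, so close to the GUE that the covariance is positive definite and $P_{p-1}>0$ on $\cP$. Lemma \ref{lem:root} applies to the maximum of $Q$ on $\cP$. Hence the leading polynomial of any rational recursion has at least $\Delta_p$ roots, and $\ord(\mu_G)=\Delta_p$.

\begin{remark}
The gap of $p$ in Theorem \ref{thm:main} comes from the vertices. They are $p$ distinct orbits, but all have critical value $1$, and counting distinct roots of $\Lambda$ cannot tell them apart. We do not know whether $R(p)=D_p$.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:main} gives no useful control on $k$. For the largest order among link functions of modulus at most $k$, Theorems \ref{thm:general} and \ref{thm:explicit} show that the logarithm grows linearly in $k$. The best base, which lies between $2^{1/36}$ and $9$, remains to be found.
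\end{remark}

\end{document}
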